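# A MINKOWSKI FUNCTIONAL AND ITS APPLICATION TO CONTRACTIBILITY OF EFFICIENT SETS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Bednarczuk and Song on $R_\delta$-contractibility of the efficient point set, under their original assumptions. The contraction consists of the minimizers of one explicit function over a fixed convex set. The same argument proves their contractibility theorem, and shows that in normed spaces both theorems hold without the assumption on the relative interior.

**Keywords:** efficient points, PC points, contractibility, Minkowski functional, vector optimization.

**AMS subject classification:** 90C29, 90C48

## 1 Introduction

Throughout, $X$ is a real Hausdorff locally convex space, ordered by a closed convex pointed cone $S$. The set of *efficient points* of $A\subset X$ is

$$\mathrm{Min}(A,S)=\{y\in X \mid A\cap (y-S)=\{y\}\}.$$

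Bednarczuk and Song [1] consider a weakly compact set $A$ such that $A+S$ is convex with nonempty relative interior, and every efficient point is a point of continuity (PC point) of $A$. Their main result [1, Theorem 5] states that $\mathrm{Min}(A,S)$ is $R_\delta$-contractible if $X$ carries an increasing, quasiconvex and continuous function $g$. If $g$ is strictly quasiconvex, the set is contractible [1, Theorem 6].

We prove both statements at once. After normalizing so that $g>0$ and $0\in\mathrm{ri}(A+S)$, the contraction is

$$\Gamma(x,t)=\operatorname*{argmin}_{y\in A+S}\ \max\{(1-t)\,g(y),\ t\,p(x-y)\},$$

where $p$ is the Minkowski functional of $A+S$. This works because $p$ is continuous and vanishes exactly on $S$, so it can replace the order constraint $y\in x-S$. Beyond elementary facts, the proof uses only that closed convex sets are weakly closed.

## 2 PC points and Minkowski functionals

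Topological terms refer to the original topology of $X$ unless the weak topology is named. We write $a\in\mathrm{PC}(A)$ if $a\in A$ and every net in $A$ that converges weakly to $a$ converges to $a$ (see [6]). For a convex set $C$, $\mathrm{ri}\,C$ is the interior of $C$ in its affine hull.

The following lemma is a case of the classical relation between Minkowski functionals and recession cones (see [9, Corollary 9.7.1] for finite dimensions).

**Lemma 1** *Let $A$ be weakly compact, let $C=A+S$ be convex, and let $0\in\mathrm{ri}\,C$. On the linear span $L$ of $C$, the function*

$$p(v)=\inf\{r>0\mid v\in rC\}$$

*is finite, nonnegative, sublinear and continuous, and $p^{-1}(0)=S$.*

**Proof.** The first four properties hold for the Minkowski functional of any convex neighbourhood of $0$, and $C$ is such a neighbourhood in $L$.

Since $0\in C$, we have $S\subset C+S=C$. Hence $S\subset rC$ for all $r>0$, and $p=0$ on $S$. Conversely, if $p(v)=0$, then $v=r_na_n+s_n$ with $r_n\to0$, $a_n\in A$ and $s_n\in S$. Continuous linear functionals are bounded on $A$, so $s_n\to v$ weakly. Since $S$ is weakly closed, $v\in S$. □

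## 3 Application to contractibility of the efficient point set

Contractibility of the efficient set of a closed convex set was proved by Peleg [8] in Euclidean spaces. Infinite-dimensional results are due to Luc [7], Bednarczuk and Song [1], Zheng [11] and Burton [4].

Our function combines two known devices: weighted maximum scalarization (Bowman [3]) and penalization relative to a reference point (Wierzbicki [10]). Chen and Han [5] also contract efficient sets by minimizing a scalarizing function over a fixed set. They assume that the cone has interior points, and impose a strictness condition under which all weakly efficient solutions are efficient. Our passage to the limit is the usual one from the maximum theorem [2], with PC points used as in [1] to turn weak convergence into convergence.

We use the definitions of [1]. A set-valued mapping $\Gamma$ is *upper semicontinuous* if $\{u\mid\Gamma(u)\subset Q\}$ is open for each open set $Q$. An *$R_\delta$ set* is the intersection of a decreasing sequence of compact contractible sets. In particular, nonempty compact convex sets are $R_\delta$.

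A set $M$ is *$R_\delta$-contractible* if some upper semicontinuous $\Gamma:M\times[0,1]\rightrightarrows M$ with $R_\delta$ values has $\Gamma(x,0)$ independent of $x$ and $x\in\Gamma(x,1)$ for all $x\in M$. It is *contractible* if $\Gamma$ can be chosen single-valued, and thus continuous.

A function $g:X\to\mathbb R$ is *increasing* if $g(z)<g(y)$ whenever $y-z\in S\setminus\{0\}$. It is *quasiconvex* if

$$g(\lambda y+(1-\lambda)z)\le\max\{g(y),g(z)\}\qquad (y\ne z,\ 0<\lambda<1),$$

and *strictly quasiconvex* if this inequality is always strict.

**Theorem 1 ([1, Theorems 5 and 6])** *Let $A\subset X$ be weakly compact, with $A+S$ convex, $\mathrm{ri}(A+S)\neq\emptyset$ and $\mathrm{Min}(A,S)\subset\mathrm{PC}(A)$. Suppose that $g:X\to\mathbb R$ is increasing, quasiconvex and continuous. Then $\mathrm{Min}(A,S)$ is $R_\delta$-contractible. If $g$ is strictly quasiconvex, then $\mathrm{Min}(A,S)$ is contractible.*

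**Proof.** Translate $A$ so that $0\in\mathrm{ri}(A+S)$. Put $C=A+S$ and $M=\mathrm{Min}(A,S)$, and take $p$ from Lemma 1. Replacing $g$ by $e^g$, we may assume that $g>0$. Both $g$ and $p$ have closed convex sublevel sets in their domains, so they are weakly lower semicontinuous. In particular $g$ has a minimizer on $A$, whence $M\ne\emptyset$.

For $u=(x,t)\in M\times[0,1]$ and $y\in C$, define

$$F(u,y)=\max\{(1-t)\,g(y),\ t\,p(x-y)\},\qquad \Gamma(u)=\operatorname*{argmin}_{y\in C}F(u,y).$$

The function $F$ is continuous in $u$ and quasiconvex in $y$. It is jointly lower semicontinuous when $C$ carries the weak topology. Moreover, $p(x-z)\le p(x-y)+p(y-z)$ gives

$$F(u,z)\le F(u,y)\qquad\text{for } y,z\in C \text{ with } y-z\in S. \tag{1}$$

By weak compactness, $F(u,\cdot)$ attains a minimum on $A$. By (1), this is also its minimum on $C$. Thus $\Gamma(u)$ is nonempty and convex.

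*The endpoints.* The set $\Gamma(x,0)=\operatorname{argmin}_C g$ does not depend on $x$. Also $\Gamma(x,1)=C\cap(x-S)=\{x\}$, because $p^{-1}(0)=S$, $x$ is efficient and $S$ is pointed.

*The values lie in $M$.* We first show that $g$ is constant on $\Gamma(u)$. This is clear for $t=1$. For $t<1$, let $m>0$ be the minimum of $F(u,\cdot)$, and let $y\in\Gamma(u)$. If $(1-t)g(y)<m$, then for small $\lambda>0$ the point $y'=y+\lambda(x-y)\in C$ satisfies

$$(1-t)\,g(y')<m,\qquad t\,p(x-y')=(1-\lambda)\,t\,p(x-y)\le(1-\lambda)m<m.$$

This contradicts the definition of $m$. Hence $g=m/(1-t)$ on $\Gamma(u)$.

Now take any $u$ and any $y\in\Gamma(u)$. The set $A\cap(y-S)$ is nonempty, since $y\in A+S$. Each of its points $z$ lies in $\Gamma(u)$ by (1). So $g(z)=g(y)$, and $z=y$ because $g$ is increasing. Thus $A\cap(y-S)=\{y\}$, that is, $y\in M$.

*Compactness and upper semicontinuity.* Let $u_\alpha\to u$ and $y_\alpha\in\Gamma(u_\alpha)\subset A$. Pass to a subnet along which $y_\alpha$ converges weakly to some $y\in A$. For every $z\in C$,

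$$F(u,y)\le\liminf_\alpha F(u_\alpha,y_\alpha)\le\lim_\alpha F(u_\alpha,z)=F(u,z).$$

Therefore $y\in\Gamma(u)\subset M\subset\mathrm{PC}(A)$, and the subnet converges to $y$ in $X$.

Taking $u_\alpha=u$ shows that $\Gamma(u)$ is compact, and hence $R_\delta$. In general, the points $y_\alpha$ cannot all lie outside an open set containing $\Gamma(u)$, so $\Gamma$ is upper semicontinuous. This proves that $M$ is $R_\delta$-contractible.

Finally, a strictly quasiconvex $g$ can be constant on the convex set $\Gamma(u)$ only if that set is a single point. In that case $\Gamma$ is single-valued, and $M$ is contractible. □

The relative interior was needed only to produce $p$, which leads to the following consequence.

**Corollary 1** *If $X$ is a normed space, both assertions of Theorem 1 remain true when the assumption $\mathrm{ri}(A+S)\ne\emptyset$ is replaced by $A\neq\emptyset$.*

**Proof.** The function $p(v)=\mathrm{dist}(v,S)$ is nonnegative, sublinear and continuous on $X$, and $p^{-1}(0)=S$. Use it in the proof above, without translating $A$. □

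**Remark 1** The proof in [1] minimizes $g$ over the moving sections $G(z)=(z-S)\cap C$, as $z$ runs along a segment from a point of $\mathrm{ri}\,C$ to an efficient point. It depends on three things:

- lower semicontinuity of $G$ on $\mathrm{ri}\,C\cup M$, a theorem quoted there from a separate paper;
- Berge's theorem on upper semicontinuity of the optimal value under moving constraints;
- the fact that the segments stay in $\mathrm{ri}\,C\cup M$.

None of these is needed here. The feasible set is fixed, so the same competitor $z$ is available for every $u_\alpha$. One chain of inequalities then handles all parameters, including $t=1$.

**Remark 2** Corollary 1 covers sets that Theorem 1 does not. In $X=\ell^2$ with its nonnegative cone $S$, take $g(y)=\sum_n y_n/n$ and the compact convex set $A=\{y\mid\sum_n n^2y_n^2\le1\}$. The affine hull of $A+S$ is $\ell^2$, while $A+S$ lies in the set $\{y\mid y_n\ge-1/n\text{ for all }n\}$, whose interior is empty. Thus $\mathrm{ri}(A+S)=\emptyset$. The statement of Corollary 1 may overlap with results in [4] and [11], and we claim no priority for it.
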